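# Minimax Estimation of Time-Varying Wavelet Spectra under an Unknown Trend via Differencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trend locally stationary wavelet process is the sum of an unknown trend and a nonstationary error, whose second-order behaviour is described by an evolutionary wavelet spectrum. For Gaussian Haar or Shannon processes with a Lipschitz trend, McGonigle, Killick and Nunes estimated the spectrum at the $j$-th finest scale from $T$ observations with mean integrated squared error $O(2^jT^{-2/3}\log^2T)$. They attributed the factor $2^j$ to differencing. We determine the minimax rate in their model. For every Daubechies wavelet, every Hölder exponent $\alpha\in(0,1]$ of the trend, and uniformly over $2^j\le T$, it is
$$T^{-2/3}+(2^j/T)^{\min(1,4\alpha)}.$$
The rate is attained by an explicit estimator that uses only the differenced series and needs only four moments. We also obtain a polynomially faster rate for the local autocovariance, and prove that the rescaled correction operator for first differences has a bounded inverse for all Daubechies wavelets.

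*Keywords:* Differencing, evolutionary wavelet spectrum, locally stationary time series, minimax rate, moment matching.

## 1 Introduction

When the mean and the autocovariance of a time series both change over time, each is a nuisance for estimating the other. Slow oscillation of the errors can look like trend, and trend can look like power at coarse scales. We study this confounding in the model
$$X_t=\mu(t/T)+\epsilon_t,\qquad 0\le t<T, \tag{1.1}$$
where $\mu$ is an unknown function and $\epsilon_t$ is a zero-mean locally stationary wavelet (LSW) process. The target is the evolutionary wavelet spectrum (EWS) $S_j(z)$, the contribution to the variance from scale $j$ at rescaled time $z$. We number scales by positive integers, with $j=1$ the finest.

LSW processes were introduced by Nason, von Sachs and Kroisandt (2000). Without a trend, they obtained mean integrated squared error $O(T^{-2/3}\log^2T)$ at a fixed scale. Van Bellegem and von Sachs (2008) gave scale-dependent bias and variance bounds, and a pointwise adaptive estimator, for zero-mean Gaussian Haar processes with summable autocovariance. Trends were added by McGonigle, Killick and Nunes (2022a), and by McGonigle, Killick and Nunes (2022b), henceforth MKN, whose work is our starting point. MKN difference the series, smooth its wavelet periodogram and apply a correction matrix. For Gaussian processes with a Lipschitz trend, their Theorem 3.5 gives the rate
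$$2^jT^{-2/3}\log^2T. \tag{1.2}$$
They interpret the factor $2^j$ as information lost by differencing. The bound tends to zero only for $2^j$ below about $T^{2/3}$. It also rests on an invertibility theorem proved only for the Haar and Shannon wavelets, with other wavelets left open. We know of no earlier minimax lower bound for the EWS.

More is known for independent errors. Wang, Brown, Cai and Levine (2008) showed that a Lipschitz variance function has minimax rate $T^{-2/3}+T^{-4\alpha}$ when the mean is $\alpha$-Hölder. Kotekal (2024) found a logarithmic rate for a constant variance when the means are only bounded. For locally stationary errors, Cui, Levine and Zhou (2020) give difference-based estimators of the autocovariance under short-range dependence.

Our main result, Theorem 4.2, is that the minimax rate for $S_j$ is
$$T^{-2/3}+(2^j/T)^{\min(1,4\alpha)}, \tag{1.3}$$
for every Daubechies wavelet and with constants independent of $j$. For a Lipschitz trend this is $T^{-2/3}+2^j/T$, which is also the minimax rate when the trend is known. Differencing therefore costs at most a constant factor, and $S_j$ is estimable whenever $2^j=o(T)$. No short-memory assumption is made.

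For the upper bound we replace the correction matrix by filters of length $O(2^j)$ that separate the scales exactly. For the lower bound we use the moment-matching idea of Wang et al. (2008). Here the trend must imitate a dependent Gaussian process, so moments have to be matched in a space of growing dimension. We do this with a Gaussian, bounded-density version of a duality and hypercontractivity argument of Austrin and Håstad (2011).

Section 2 sets out the model. Section 3 constructs the filters and the estimator, and settles the invertibility question. Section 4 gives the lower bounds, the main theorem and the results on the local autocovariance. Section 5 lists what remains open. Proofs are in the appendix.

## 2 Wavelets and Model Formulation

For real sequences on $\mathbb Z$, write $\langle u,v\rangle=\sum_\tau u(\tau)v(\tau)$, $\tilde u(\omega)=\sum_\tau u(\tau)e^{-\mathrm i\omega\tau}$ and $\nabla_hu_t=u_t-u_{t-h}$. The symbol $\oint$ stands for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\omega$.

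Fix a Daubechies wavelet with $N\ge1$ vanishing moments, for instance the extremal phase or least asymmetric one. The case $N=1$ is the Haar wavelet. Its low-pass and high-pass filters have squared gains $2G$ and $2H$, where
$$G(\omega)=\cos^{2N}(\omega/2)\,p_N(\sin^2(\omega/2)),\qquad p_N(y)=\sum_{k=0}^{N-1}\binom{N-1+k}{k}y^k,$$
and $H(\omega)=G(\omega+\pi)=1-G(\omega)$.

The discrete wavelet $\psi_j=(\psi_{j,k})_k$ has unit norm and is supported on $0\le k\le(2^j-1)(2N-1)$. Its autocorrelation $\Psi_j(\tau)=\sum_k\psi_{j,k}\psi_{j,k-\tau}$ satisfies $|\Psi_j|\le\Psi_j(0)=1$ and
$$\tilde\Psi_j(\omega)=2^jH(2^{j-1}\omega)\prod_{k=0}^{j-2}G(2^k\omega). \tag{2.1}$$

Let $\Phi$ be the autocorrelation function of the father wavelet. It is continuous and compactly supported, and $\Phi(k)=\delta_{k0}$ for integers $k$. The two-scale relation and orthonormality give, for $n\ge0$,
$$\Psi_l(\tau)=\sum_k\Psi_{l-n}(k)\,\Phi(2^{-n}\tau-k)\qquad(l>n), \tag{2.2}$$
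$$\Psi_l(2^nk)=\begin{cases}\Psi_{l-n}(k),&l>n,\\ \delta_{k0},&l\le n.\end{cases} \tag{2.3}$$
These facts are standard; see Daubechies (1992), Nason et al. (2000) and Eckley and Nason (2005).

### 2.1 Model Definition

**Definition 2.1.** Fix $B>0$, $\alpha\in(0,1]$ and $\gamma\ge0$. The class $\mathcal F_T(\alpha,\gamma)$ consists of the models (1.1) with
$$\epsilon_t=\sum_{l\ge1}\sum_{k\in\mathbb Z}w_{l,k}\,\psi_{l,k-t}\,\xi_{l,k}$$
that satisfy the following conditions.

1. $|\mu(x)-\mu(y)|\le B|x-y|^\alpha$ on $[0,1]$.
2. There are functions $W_l:\mathbb R\to\mathbb R$ with Lipschitz constants $L_l$, and numbers $C_l$, such that $\sup_k|w_{l,k}-W_l(k/T)|\le C_l/T$ and
$$\sum_l\|W_l\|_\infty^2\le B,\qquad\sum_l2^lL_l\le B,\qquad\sum_lC_l\le B.$$
3. The spectrum $S_l=W_l^2$ satisfies $S_l\le B2^{-\gamma l}$.
4. The $\xi_{l,k}$ are independent, with mean zero, variance one and $\mathbb E\xi_{l,k}^4\le3+B$.

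For $\gamma=0$, condition 3 follows from condition 2. The class $\mathcal F_T(1,0)$ is then the model of MKN with the constants made explicit and Gaussianity relaxed. The only addition is a boundary convention. Amplitudes with $k\notin\{0,\dots,T-1\}$ enter $X_t$, so we impose condition 2 on them too, for example by extending $W_l$ from $[0,1]$ by constants. White noise has $S_l\propto2^{-l}$, and values $\gamma<1$ allow long memory.

Throughout, $T\ge2$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$, and generic constants $C$, depend only on $N,B,\alpha,\gamma$ and, where it appears, the order $r$. They never depend on $j$ or $T$.

### 2.2 Background to LSW Estimation

The local autocovariance (LACV) is $c(z,\tau)=\sum_lS_l(z)\Psi_l(\tau)$. MKN show that, after $r$ differences, the wavelet periodogram at scale $j$ has approximate mean $\sum_lD^r_{jl}S_l(z)$, where
$$D^r_{jl}=\langle\nabla_1^r\Psi_j,\nabla_1^r\Psi_l\rangle.$$
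Their estimator inverts a finite section of $D^1$. We measure the difficulty of the problem by
$$\mathcal R_{j,T}(\alpha,\gamma)=\inf_{\check S}\ \sup_{\mathcal F_T(\alpha,\gamma)}\mathbb E\int_0^1\big(\check S(z)-S_j(z)\big)^2dz,$$
where the infimum is over all estimators based on $X_0,\dots,X_{T-1}$.

## 3 Spectral Estimation from Lagged Differences

### 3.1 Intuition Behind the Estimator

If a filter $b$ satisfies $\langle b,\Psi_l\rangle=\delta_{lj}$ for every $l$, then $S_j(z)=\langle b,c(z,\cdot)\rangle$, and no matrix needs to be inverted. For the Haar wavelet, for example,
$$S_1(z)=\tfrac12c(z,0)-c(z,1)+\tfrac12c(z,2).$$
The right side is the local mean of $-\frac12\nabla_1X_t\nabla_1X_{t+1}$, up to negligible terms.

At a general scale we want three properties. The filter should have length $O(2^j)$. It should factor through differences, so that the trend enters only through products of its increments. Finally, its weight should be spread over about $2^j$ lags, to keep the variance small.

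### 3.2 Filters Dual to the Autocorrelation Wavelets

Fix an integer $r\ge1$, and define a finitely supported even sequence $a$ by
$$\tilde a=\kappa^{-1}\sin^{2r-2}(\omega)\,H\,(H-G),\qquad\kappa=\oint\sin^{2r-2}(\omega)\,(H-G)^2>0.$$
Put $a_1=a$, and for $j\ge2$ define $a_j$ by $\tilde a_j(\omega)=\tilde a(2^{j-1}\omega)-\tilde a(2^{j-2}\omega)$.

For $n\ge0$, let $\rho_n$ be the sequence of least $\ell^2$ norm that is supported on $|\tau|\le2^n$ and solves the finite linear system
$$\sum_\tau\rho_n(\tau)\,\Phi(2^{-n}\tau-k)=\delta_{k0},\qquad k\in\mathbb Z. \tag{3.1}$$
The unit mass at zero is a solution, so $\rho_n$ exists, and $\rho_0$ equals that unit mass. With $d$ the least integer such that $2^{d-2}\ge2N$, set
$$b_j=a_j*\rho_{\max(j-d,0)},\qquad h_j=2^{\max(j-2,0)}.$$

**Proposition 3.1.** *For all $j,l\ge1$,*
$$\langle b_j,\Psi_l\rangle=\delta_{lj}-\tfrac12\delta_{l,j-1}. \tag{3.2}$$
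*Moreover, $\tilde b_j(\omega)=|1-e^{-\mathrm ih_j\omega}|^{2r}\,\tilde g_j(\omega)$ for a real sequence $g_j$. There is an integer $R=R(N,r)$ such that $|g_j|\le R2^{-j}$ and $g_j(\tau)=0$ for $|\tau|>R2^j$.*

With $S_0=0$, identity (3.2) gives $\langle b_i,c(z,\cdot)\rangle=S_i(z)-\frac12S_{i-1}(z)$. Telescoping yields the exact inversion formula
$$S_j(z)=\sum_{i=1}^j2^{i-j}\langle b_i,c(z,\cdot)\rangle. \tag{3.3}$$

### 3.3 Bounded Invertibility for Daubechies Wavelets

MKN (Theorem 3.4) prove that $P_{jl}=2^{(j+l)/2}D^1_{jl}$ has a bounded inverse for the Haar and Shannon wavelets. For the undifferenced operator, see Nason et al. (2000) and Cardinali and Nason (2017). Our estimator does not use $P$, but Proposition 3.1 answers MKN's question about it.

**Theorem 3.2.** *For every Daubechies wavelet and every $r\ge1$, the matrix $P^r_{jl}=2^{(r-1/2)(j+l)}D^r_{jl}$ satisfies $x^\top P^rx\gtrsim\|x\|_2^2$ for all finitely supported $x$. The operator $P=P^1$ is bounded on $\ell^2(\mathbb N)$ and has a bounded inverse.*

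### 3.4 Smoothing and Estimation Theory

From now on the filters are those with $r=1$.

**Algorithm 1 (spectrum at scale $j$).** The input is the data and a value $\gamma\in[0,1]$. If $T<4(R+1)2^j$, return $\widehat S_j=0$. Otherwise, call $t$ *admissible* if $(R+1)2^j\le t<T-(R+1)2^j$, and proceed as follows.

1. For admissible $t$ and $1\le i\le j$, compute
$$U_{i,t}=\sum_\tau g_i(\tau)\,\nabla_{h_i}X_t\,\nabla_{h_i}X_{t+\tau}.$$
2. Form $Y_{j,t}=\sum_{i=1}^j2^{i-j}U_{i,t}$.
3. Return the average $\widehat S_j(z)$ of $Y_{j,t}$ over the $n_j$ consecutive admissible times closest to $zT$, where
$$n_j=\big\lfloor\min\{T/2,\ 2^{(1-\gamma/3)j}T^{2/3}\}\big\rfloor.$$

The estimator is a function of the first differences of the data. It uses neither $\alpha$ nor $B$, and the choice $\gamma=0$ is always valid. For a given scale $j$ we write
$$s=2^{-\gamma j},\qquad m=T/2^j.$$
These are the permitted size of $S_j$ and the effective sample size at that scale.

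**Theorem 3.3.** *Let $\gamma\in[0,1]$ and $2\le2^j\le T$. Uniformly over $\mathcal F_T(\alpha,\gamma)$ and $z\in[0,1]$,*
$$\mathbb E\big(\widehat S_j(z)-S_j(z)\big)^2\lesssim s^{5/3}T^{-2/3}+s^2m^{-1}+m^{-4\alpha}.$$

## 4 Minimax Rates

### 4.1 Lower Bounds and the Rate for the Spectrum

**Theorem 4.1.** *Let $2\le2^j\le T$.*

*(i) If $\gamma\in[0,1]$, then*
$$\mathcal R_{j,T}(\alpha,\gamma)\gtrsim s^{5/3}T^{-2/3}+s^2m^{-1}.$$
*This remains true if the class is restricted to Gaussian processes with $\mu=0$.*

*(ii) If $\gamma\ge0$, and either $\alpha<1/2$ or $N\ge3$, then*
$$\mathcal R_{j,T}(\alpha,\gamma)\gtrsim\min\{s^2,\ m^{-4\alpha}\ell^{-2}\},\qquad\ell=1+\frac{\log m}{\log(2+sm^{2\alpha})}.$$
*This remains true if the class is restricted to Gaussian processes.*

When $\gamma=0$, the upper and lower bounds agree in all cases. This is our main result.

**Theorem 4.2.** *For every Daubechies wavelet and every $\alpha\in(0,1]$, uniformly over $2\le2^j\le T$,*
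$$\mathcal R_{j,T}(\alpha,0)\asymp T^{-2/3}+(2^j/T)^{\min(1,4\alpha)}.$$
*Algorithm 1 with $\gamma=0$ attains this rate for all $\alpha$ simultaneously.*

For a Lipschitz trend, Theorem 4.2 improves (1.2) by a factor of order $\min(2^j,T^{1/3})\log^2T$. The rate is $T^{-2/3}$ at every scale with $2^j\le T^{1/3}$. There the variance of a local average grows with $j$, but the model forces $L_j\le B2^{-j}$, so a proportionally wider window can be used.

The trend leaves the rate unchanged at every scale if and only if $\alpha\ge1/4$. At a fixed scale the threshold is $\alpha\ge1/6$, as for the independent errors of Wang et al. (2008).

*Remark 1.* Let $0<\gamma\le1$. Using the zero estimator when $m^{-2\alpha}>s$ replaces the last term in Theorem 3.3 by $\min(s^2,m^{-4\alpha})$. The bounds then match whenever this term is dominated by the other two. If $\alpha<1/2$ or $N\ge3$, they match at every scale up to the factor $\ell^2\le(1+\log_2m)^2$. This factor is bounded when $sm^{2\alpha}$ exceeds a fixed positive power of $m$.

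### 4.2 The Local Autocovariance

For $\gamma>0$, compute $\widehat S_j$ with input $\min(\gamma,1)$ and define
$$\hat c(z,\tau)=\sum_{j=1}^{J_0}\widehat S_j(z)\Psi_j(\tau),\qquad J_0=\Big\lfloor\frac{2\alpha}{2\alpha+\gamma}\log_2T\Big\rfloor.$$

**Theorem 4.3.** *Let $\gamma>0$. Uniformly over $\mathcal F_T(\alpha,\gamma)$ and $z\in[0,1]$,*
$$\mathbb E\sup_\tau\big(\hat c(z,\tau)-c(z,\tau)\big)^2\lesssim T^{-2/3}+T^{-4\alpha\gamma/(2\alpha+\gamma)}.$$
*The minimax integrated squared error for $c(\cdot,0)$ is $\gtrsim T^{-2/3}$. If $\alpha<1/2$ or $N\ge3$, it is also $\gtrsim T^{-4\alpha\gamma/(2\alpha+\gamma)}/\log^2T$.*

For $\alpha=1$ and the same decay condition, MKN (Proposition 3.6) obtain $T^{-4\gamma/(6\gamma+3)}\log^2T$ at a fixed lag. Our exponent $\min\{2/3,\,4\gamma/(2+\gamma)\}$ is strictly larger for every $\gamma>0$. For $\gamma\ge2/5$ the minimax rate is exactly $T^{-2/3}$. At $\gamma=1$ this replaces $T^{-4/9}\log^2T$.

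## 5 Concluding Remarks

We have found the minimax rate for the EWS at every scale in the trend LSW model, and shown that it can be reached from the differenced series alone. The estimator is new, and we make no claim that the thresholded periodogram of MKN attains the same rate. We have not studied its finite-sample performance. The Shannon wavelet is not compactly supported and is not covered.

Theorem 4.2 is exact, but two gaps remain under the additional decay condition $\gamma>0$. The bounds on the trend term can differ by a squared logarithm, and the result of Kotekal (2024) suggests that a logarithm is present in the true rate. Also, for $N\le2$ and $\alpha\ge1/2$ we have no matching lower bound for that term.

## Appendix A Proofs of Results

### A.1 Frequency Localisation

**Lemma A.1.** *Let $j\ge1$ and $0<|\omega|\le\pi$.*

*(a) $\tilde\Psi_j(\omega)\lesssim2^j\min\{|2^j\omega|^2,|2^j\omega|^{-2}\}$.*

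*(b) $\tilde\Psi_j(\omega)\gtrsim2^j$ if $\pi2^{-j}\le|\omega|\le\pi2^{1-j}$.*

*(c) $\tilde\Psi_j(\omega)\lesssim2^j|2^j\omega|^{-16/5}$ if $N\ge3$.*

*Proof.* The function $F(x)=\prod_{k\ge1}G(2^{-k}x)$ is the squared modulus of the Fourier transform of the father wavelet. It is continuous, at most one, and positive on $[-\pi,\pi]$. By Daubechies (1992, Section 7.1.2),
$$F(x)\lesssim(1+|x|)^{-\kappa_N},\qquad\kappa_N=2N-\log_2p_N(3/4).$$
Since $p_N(1/2)=2^{N-1}$, we have $p_N(3/4)\le3^{N-1}$. Thus $\kappa_N\ge2$ for all $N$, and $\kappa_N>16/5$ for $N\ge4$. Also $p_3(3/4)=53/8$, so $\kappa_3>16/5$.

By (2.1), $\tilde\Psi_j(\omega)=2^jH(2^{j-1}\omega)F(2^{j-1}\omega)/F(\omega)$. All three claims follow, because $H(x)\lesssim\min(1,x^2)$ and $H$ is bounded below on $[\pi/2,\pi]$. ∎

### A.2 Proof of Proposition 3.1

*Step 1: the filter $a$.* Put $\Gamma=H-G$, so that $H=(1+\Gamma)/2$. The shift $\omega\mapsto\omega+\pi$ changes the sign of $\Gamma$ and preserves $\sin^2\omega$, $HG$ and $\tilde\Psi_l(2\omega)$. A function that changes sign under this shift has integral zero. Since $\tilde\Psi_1=2H$,
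$$a(0)=\frac1{2\kappa}\oint\sin^{2r-2}(\omega)(1+\Gamma)\Gamma=\frac12,\qquad\langle a,\Psi_1\rangle=\frac1{2\kappa}\oint\sin^{2r-2}(\omega)(1+\Gamma)^2\Gamma=1.$$
For $l\ge2$ we have $\tilde\Psi_l(\omega)=2G(\omega)\tilde\Psi_{l-1}(2\omega)$. Hence $\tilde a\tilde\Psi_l$ changes sign under the shift, and $\langle a,\Psi_l\rangle=0$.

*Step 2: the filters $a_j$.* By (2.3) and Step 1, the sum $\sum_ka(k)\Psi_l(2^{j-1}k)$ equals $\frac12$ for $l<j$, equals $1$ for $l=j$, and vanishes for $l>j$. For $j\ge2$, subtract the same sum with $j-1$ in place of $j$. This shows that $a_j$ satisfies (3.2) for all $j\ge1$.

*Step 3: convolution with $\rho_n$ preserves (3.2).* For $j\le d$ we have $b_j=a_j$. Let $j>d$ and $n=j-d$. Since $a_j(0)=0$, the sequence $a_j$ is supported on nonzero multiples $x$ of $2^{j-2}=2^{d-2}2^n$. It suffices to show, for such $x$, that
$$\sum_\tau\rho_n(\tau)\Psi_l(x+\tau)=\Psi_l(x).$$
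If $l>n$, then by (2.2), (3.1) and (2.3) the left side is $\Psi_{l-n}(2^{-n}x)=\Psi_l(x)$. If $l\le n$, then $|x+\tau|\ge(2N-1)2^n$ whenever $|\tau|\le2^n$. These points lie outside the support of $\Psi_l$, so both sides vanish.

*Step 4: $\|\rho_n\|_\infty\lesssim2^{-n}$.* Let $\mathcal V$ be the span of the restrictions to $[-1,1]$ of the functions $\Phi(\cdot-k)$. It is a finite-dimensional space of continuous functions. On $\mathcal V$, the quadratic forms $2^{-n}\sum_{|\tau|\le2^n}v(2^{-n}\tau)^2$ converge to the positive definite form $\int_{-1}^1v^2$. For all large $n$, therefore,
$$\|v\|_\infty^2\le C2^{-n}\sum_{|\tau|\le2^n}v(2^{-n}\tau)^2,\qquad v\in\mathcal V.$$

A least-norm solution lies in the span of the constraint vectors. So $\rho_n(\tau)=v_n(2^{-n}\tau)$ on $|\tau|\le2^n$ for some $v_n\in\mathcal V$. System (3.1) says that $\sum_\tau\rho_n(\tau)v(2^{-n}\tau)=v(0)$ for all $v\in\mathcal V$. Taking $v=v_n$ gives
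$$\|v_n\|_\infty^2\le C2^{-n}v_n(0)\le C2^{-n}\|v_n\|_\infty.$$
This proves the bound for large $n$. The finitely many remaining $n$ are absorbed in the constant.

*Step 5: factorisation.* The trigonometric polynomials $\tilde a(x)$ and $\tilde a(2x)-\tilde a(x)$ vanish to order at least $2r$ at zero. Hence $\tilde a_j(\omega)=|1-e^{-\mathrm ih_j\omega}|^{2r}\tilde u(h_j\omega)$, where $u$ is one of two fixed, real, finitely supported sequences. Then
$$g_j(\tau)=\sum_ku(k)\,\rho_{\max(j-d,0)}(\tau-h_jk),$$
and Step 4 gives the stated size and support. ∎

### A.3 Proof of Theorem 3.2

Let $f=\sum_l2^{(r-1/2)l}x_l\Psi_l$, so that $x^\top P^rx=\|\nabla_1^rf\|_2^2$. Define $u_j$ by
$$\tilde u_j(\omega)=2^{-(r-1/2)j}\Big(\sum_{k=0}^{h_j-1}e^{\mathrm ik\omega}\Big)^r(1-e^{-\mathrm ih_j\omega})^r\,\tilde g_j(\omega).$$
Then $(1-e^{\mathrm i\omega})^r\tilde u_j=2^{-(r-1/2)j}\tilde b_j$. With $x_0=0$, Parseval's identity and (3.2) give
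$$\langle u_j,\nabla_1^rf\rangle=2^{-(r-1/2)j}\langle b_j,f\rangle=x_j-2^{-r-1/2}x_{j-1}.$$

By Proposition 3.1, $|u_j|\lesssim2^{-j/2}$ and $u_j$ is supported on $|\tau|\le C2^j$. Hence $|\langle u_j,u_l\rangle|\lesssim2^{-|j-l|/2}$, and the Gram matrix of the $u_j$ is bounded on $\ell^2$ by Schur's test. It follows that
$$(1-2^{-r-1/2})^2\|x\|_2^2\le\sum_j\langle u_j,\nabla_1^rf\rangle^2\lesssim\|\nabla_1^rf\|_2^2.$$

Now let $r=1$ and $l\ge j$. Lemma A.1(a) gives $\omega^2\tilde\Psi_l\lesssim2^{-l}$, and $\oint\tilde\Psi_j=1$. Thus $0\le D^1_{jl}\lesssim2^{-l}$, so that $P_{jl}\lesssim2^{-|j-l|/2}$. Therefore $P$ is bounded. It is also symmetric and bounded below, so it has a bounded inverse. ∎

### A.4 Proof of Theorem 3.3

If $T<4(R+1)2^j$, then $m\lesssim1$ and $S_j^2\lesssim s^2/m$, as required.

Otherwise there are at least $T/2$ admissible times, and $n=n_j\ge2^j$. Let $I$ be the averaging window. Fix $i\le j$, and write $h=h_i$, $g=g_i$ and
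$$\nabla_hX_t=A_t+\Delta_t,\qquad A_t=\nabla_h\epsilon_t,\qquad|\Delta_t|\le\Delta:=B(2^i/T)^\alpha.$$
The average of $U_{i,t}$ over $I$ is the quadratic form $\bar U_i=(A+\boldsymbol\Delta)^\top K(A+\boldsymbol\Delta)$, where $\boldsymbol\Delta=(\Delta_t)$ and $K_{t,t+\tau}=n^{-1}\mathbb I(t\in I)g(\tau)$. By Proposition 3.1, $\|g\|_1\lesssim1$ and $\|K\|_F^2\lesssim2^{-i}/n$.

*Step 1: the mean of the noise part.* If $\psi_{l,k-t}\ne0$, then $|k-t|\le2N2^l$, and so
$$|w_{l,k}^2-S_l(t/T)|\lesssim(C_l+2^lL_l)/T.$$
Since $\sum_k|\psi_{l,k-t}\psi_{l,k-u}|\le1$, summing over $l$ gives, uniformly in $t$ and $u$,
$$\mathbb E\,\epsilon_t\epsilon_u=c(t/T,u-t)+O(T^{-1}).$$
With $y=t/T$ and $y'=(t-h)/T$, it follows that
$$\mathbb EA_tA_{t+\tau}=c(y,\tau)-c(y,\tau-h)-c(y',\tau+h)+c(y',\tau)+O(T^{-1}).$$

Next, $\|\Psi_l\|_1\lesssim2^l$ gives
$$\sum_\tau|c(y,\tau)-c(y',\tau)|\lesssim\frac hT\sum_l2^lL_l\lesssim\frac hT.$$
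As $\|g\|_\infty\lesssim1/h$, replacing $y'$ by $y$ in the sum against $g$ costs $O(T^{-1})$. Therefore
$$\sum_\tau g(\tau)\,\mathbb EA_tA_{t+\tau}=\langle b_i,c(t/T,\cdot)\rangle+O(T^{-1}). \tag{A.1}$$

*Step 2: the covariance of the differences.* For any finitely supported $x$,
$$\operatorname{Var}\sum_tx_t\epsilon_t=\sum_{l,k}w_{l,k}^2\Big(\sum_tx_t\psi_{l,k-t}\Big)^2\le\oint|\tilde x|^2\bar f,\qquad\bar f=\sum_l\big(\sup_kw_{l,k}^2\big)\tilde\Psi_l.$$
We have $\sup_kw_{l,k}^2\lesssim2^{-\gamma l}+T^{-2}$. For $\beta\in[0,1]$, Lemma A.1(a) and two geometric sums give $\sum_l2^{-\beta l}\tilde\Psi_l(\omega)\lesssim|\omega|^{\beta-1}$. Hence
$$|1-e^{-\mathrm ih\omega}|^2\bar f(\omega)\lesssim\min(1,h^2\omega^2)\big(|\omega|^{\gamma-1}+T^{-2}|\omega|^{-1}\big)\lesssim h^{1-\gamma}+T^{-2}h\lesssim h^{1-\gamma}.$$
So the covariance matrix of $(A_t)$ has operator norm at most $\Lambda:=C2^{(1-\gamma)i}$.

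*Step 3: the variance of the noise part.* Write $A=\mathbf A\xi$, so that $\|\mathbf A\|_{\rm op}^2\le\Lambda$. For a symmetric matrix $M$, independence gives
$$\operatorname{Var}(\xi^\top M\xi)=2\sum_{p\ne p'}M_{pp'}^2+\sum_pM_{pp}^2(\mathbb E\xi_p^4-1)\le(2+B)\|M\|_F^2.$$
We apply this with infinitely many innovations, which is justified by truncation because the series for $A_t$ converge in $L^4$. Symmetrising a matrix does not increase its Frobenius norm, so
$$\operatorname{Var}(A^\top KA)\lesssim\|\mathbf A^\top K\mathbf A\|_F^2\lesssim\Lambda^22^{-i}/n.$$

*Step 4: the trend.* The deterministic term satisfies $|\boldsymbol\Delta^\top K\boldsymbol\Delta|\lesssim\Delta^2$. The cross term is $x^\top A$ with $x=(K+K^\top)\boldsymbol\Delta$, and $\|x\|_2\le2\|g\|_1\Delta n^{-1/2}$. By Step 2, and because $n\ge2^i$, its $L^2$ norm is
$$\lesssim\Delta(\Lambda/n)^{1/2}\le\Delta^2+\Lambda/n\le\Delta^2+\Lambda(2^in)^{-1/2}.$$

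*Step 5: summing over scales.* By (A.1) and Steps 3 and 4,
$$\Big\|\bar U_i-\frac1n\sum_{t\in I}\langle b_i,c(t/T,\cdot)\rangle\Big\|_{L^2}\lesssim2^{(1/2-\gamma)i}n^{-1/2}+(2^i/T)^{2\alpha}+T^{-1}.$$
Multiply by $2^{i-j}$ and sum over $i\le j$. Each of the three sums is geometric and dominated by its last term. Using (3.3),
$$\mathbb E\Big(\widehat S_j(z)-\frac1n\sum_{t\in I}S_j(t/T)\Big)^2\lesssim s^22^j/n+m^{-4\alpha}+T^{-2}.$$
The choice of $n$ gives $s^22^j/n\lesssim s^{5/3}T^{-2/3}+s^2/m$. Also $T^{-2}\le s^2/m$, since $\gamma\le1$ and $2^j\le T$.

Finally, $S_j$ has Lipschitz constant at most $2\|W_j\|_\infty L_j\lesssim s^{1/2}2^{-j}$. Every $t\in I$ satisfies $|t-zT|\lesssim n\le2^js^{1/3}T^{2/3}$. Thus $|S_j(t/T)-S_j(z)|\lesssim s^{5/6}T^{-1/3}$, which completes the proof. ∎

### A.5 Proof of Theorem 4.1(i)

Both parts of the theorem use Gaussian innovations and $w_{l,k}=S_l(k/T)^{1/2}$. The baseline spectrum is constant in time:
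$$S_l^0=\tfrac B8\,s\,2^{-(j-l)/4}\quad(l\le j),\qquad S_l^0=0\quad(l>j).$$
Only $S_j$ will be perturbed, and always within $[S_j^0,2S_j^0]$. For every $\gamma\ge0$, such spectra satisfy condition 3 and $\sum_l\|S_l\|_\infty\le B$.

The baseline covariance matrix $\Sigma_0$ is the $T\times T$ Toeplitz matrix with symbol $f_0=\sum_lS_l^0\tilde\Psi_l$. It is positive definite, since $f_0>0$ almost everywhere. Put $v_k=(\psi_{j,k-t})_{0\le t<T}$, which vanishes unless $0\le k<T+2N2^j$. A perturbed spectrum gives the covariance matrix
$$\Sigma_0+\sum_k\big(S_j(k/T)-S_j^0\big)v_kv_k^\top.$$

**Lemma A.2.** *Let $I$ be a set of consecutive integers, and let $V_I$ be the matrix with columns $v_k$, $k\in I$. If $\Sigma\succeq\Sigma_0$, then*
$$\|V_I^\top\Sigma^{-1}V_I\|_F^2\lesssim s^{-2}2^{-j}|I|.$$

*Proof.* Let $\chi=\tilde\Psi_j/f_0$. Everywhere $\chi\le1/S_j^0\lesssim1/s$. On the band $\pi2^{-l}\le|\omega|\le\pi2^{1-l}$ with $1\le l\le j$, Lemma A.1 gives $f_0\gtrsim s2^{-(j-l)/4}2^l$ and $\tilde\Psi_j\lesssim2^{2l-j}$. So on that band $\chi\lesssim s^{-1}2^{-3(j-l)/4}$. Consequently
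$$\oint\chi^2\lesssim s^{-2}\Big(2^{-j}+\sum_{l=1}^j2^{-l}2^{-3(j-l)/2}\Big)\lesssim s^{-2}2^{-j}.$$

For $x\in\mathbb R^I$, let $y_t=\sum_kx_k\psi_{j,k-t}$ for all $t\in\mathbb Z$. Then $|\tilde y|^2=|\tilde x|^2\tilde\Psi_j$. Taking the supremum over sequences $u$ supported on $\{0,\dots,T-1\}$,
$$x^\top V_I^\top\Sigma_0^{-1}V_Ix=\sup_u\Big\{2\langle u,y\rangle-\oint f_0|\tilde u|^2\Big\}\le\oint\frac{|\tilde y|^2}{f_0}=\oint|\tilde x|^2\chi.$$
Hence $V_I^\top\Sigma^{-1}V_I$ lies between zero and the $|I|\times|I|$ Toeplitz matrix with symbol $\chi$, in the positive semidefinite order. The Frobenius norm is monotone on positive semidefinite matrices. By Parseval's identity, the Toeplitz matrix has squared norm at most $|I|\oint\chi^2$. ∎

Suppose that $\Sigma\succeq\Sigma_0$ and $\Sigma'=\Sigma+\sum_{k\in I}\theta_kv_kv_k^\top$ with $0\le\theta_k\le\theta$. Let $\lambda_p\ge0$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. The Kullback–Leibler divergence of $N(0,\Sigma')$ from $N(0,\Sigma)$ is
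$$\tfrac12\sum_p\big(\lambda_p-\log(1+\lambda_p)\big)\le\tfrac14\sum_p\lambda_p^2\le\tfrac14\theta^2\|V_I^\top\Sigma^{-1}V_I\|_F^2\lesssim\theta^2s^{-2}2^{-j}|I|. \tag{A.2}$$
Take $\mu=0$, and let $\eta>0$ be a small constant.

*The term $s^2/m$.* Compare $S_j=S_j^0$ with $S_j=S_j^0+\theta$, where $\theta=\eta sm^{-1/2}$. Here $|I|\lesssim T$, so (A.2) is $O(\eta^2)$. Le Cam's two-point bound gives $\mathcal R_{j,T}\gtrsim\theta^2\asymp s^2/m$.

*The term $s^{5/3}T^{-2/3}$.* Put $\nu^*=2^{-j}(T/s)^{1/3}$, so that $s^{5/3}T^{-2/3}=\nu^*s^2/m$. If $\nu^*<1$, the previous bound suffices. Otherwise let $\nu=\lfloor\nu^*\rfloor$, and note that $\nu\le m$. With $\theta=\eta s(\nu/m)^{1/2}$ and $\Omega(x)=\max\{0,\min(x,1-x)\}$, consider
$$S_j^\sigma(z)=S_j^0+\theta\sum_{p=0}^{\nu-1}\sigma_p\,\Omega(\nu z-p),\qquad\sigma\in\{0,1\}^\nu.$$
The square root of $S_j^\sigma$ has Lipschitz constant
$$\lesssim\theta\nu s^{-1/2}=\eta(s\nu^3/m)^{1/2}\le\eta2^{-j}.$$
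So for small $\eta$ all these models belong to $\mathcal F_T(\alpha,\gamma)$.

Changing one coordinate of $\sigma$ affects at most $2T/\nu$ consecutive indices $k$. By (A.2), the resulting divergence is $O(\eta^2)$. The squared $L^2$ distance between two of these spectra is $\theta^2/(12\nu)$ times their Hamming distance. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) now gives $\mathcal R_{j,T}\gtrsim\theta^2\asymp s^{5/3}T^{-2/3}$. ∎

### A.6 Proof of Theorem 4.1(ii)

We construct a random Hölder trend that imitates extra power at scale $j$. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $p$ of degree at most $q$ in independent standard normal variables satisfies
$$\|p\|_k\le(k-1)^{q/2}\|p\|_2,\qquad k\ge2. \tag{A.3}$$
The first lemma adapts the argument of Austrin and Håstad (2011). Its constants do not depend on the dimension.

**Lemma A.3.** *Let $\zeta$ be a standard normal vector, and let $E$ be a Borel set with $\mathbb P(\zeta\notin E)\le9^{-q}/4$. There is a function $\varphi$ with $0\le\varphi\le2\,\mathbb I_E$ such that $\mathbb E[\varphi(\zeta)p(\zeta)]=\mathbb E\,p(\zeta)$ for every polynomial $p$ of degree at most $q$. In particular, $\varphi$ is a probability density with respect to the law of $\zeta$.*

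*Proof.* The functions with $0\le\varphi\le2\,\mathbb I_E$ form a convex, weakly compact subset of $L^2$. Their moment vectors up to degree $q$ therefore form a compact convex set. Suppose this set does not contain the moment vector of $\zeta$. By separation, some polynomial $p$ of degree at most $q$ satisfies
$$\mathbb Ep>\sup_\varphi\mathbb E[\varphi p]=2\,\mathbb E[p_+\mathbb I_E].$$
By the Cauchy–Schwarz inequality,
$$\|p\|_1=2\,\mathbb Ep_+-\mathbb Ep<2\,\mathbb E[p_+\mathbb I_{E^c}]\le3^{-q}\|p\|_2.$$
On the other hand, Hölder's inequality and (A.3) give $\|p\|_2^3\le\|p\|_1\|p\|_4^2\le3^q\|p\|_1\|p\|_2^2$. This is a contradiction. ∎

**Lemma A.4.** *Suppose that $\alpha<1/2$ or $N\ge3$. Let $I$ be a block of $2^j$ consecutive integers, and let $Z_t=\sum_{k\in I}\psi_{j,k-t}\zeta_k$ with independent standard normal $\zeta_k$. There is a constant $C$ such that, for every integer $q\ge1$, with probability at least $1-9^{-q}/4$,*
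$$|Z_t-Z_u|\le C\sqrt q\,\big(2^{-j}|t-u|\big)^\alpha\qquad\text{for all }t,u\in\mathbb Z. \tag{A.4}$$

*Proof.* We first record a chaining bound. Let $Y$ be a centred Gaussian sequence that vanishes outside an interval of length $O(2^j)$. Suppose that $\operatorname{Var}(\nabla_{2^i}Y_t)\lesssim2^{2\beta(i-j)}$ for $0\le i\le j$, and fix $0<\beta'<\beta$.

At level $i$, only $O(2^{j-i})$ of the dyadic increments $Y_{(k+1)2^i}-Y_{k2^i}$ are nonzero. For $x\ge1$, the probability that some increment at some level $i\le j$ exceeds $x2^{\beta'(i-j)}$ in modulus is
$$\lesssim\sum_{p\ge0}2^p\exp\big(-x^24^{p(\beta-\beta')}/C\big)\lesssim e^{-x^2/(2C)}.$$
An integer interval of length at most $2^j$ splits into dyadic intervals, with at most two of each length. Outside the exceptional event, summing the increments gives
$$|Y_t-Y_u|\lesssim x\big(2^{-j}|t-u|\big)^{\beta'}\qquad\text{for }|t-u|\le2^j.$$
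The support condition then gives $\sup_t|Y_t|\lesssim x$, and hence the same inequality for all $t,u$.

The sequence $Z$ vanishes outside an interval of length $2N2^j$. If $\alpha<1/2$, Lemma A.1(a) gives
$$\operatorname{Var}(\nabla_hZ_t)\le\oint|1-e^{-\mathrm ih\omega}|^2\tilde\Psi_j\lesssim2^{-j}\int_{\mathbb R}\min(1,h^2\omega^2)\,\omega^{-2}d\omega\lesssim h2^{-j}.$$
So the chaining bound applies to $Y=Z$, with $\beta=1/2$ and $\beta'=\alpha$.

If $N\ge3$, take $Y=2^j\nabla_1Z$. Lemma A.1(c) gives
$$\operatorname{Var}(\nabla_hY_t)\lesssim2^{-j/5}\int_{\mathbb R}\min(1,h^2\omega^2)\,|\omega|^{-6/5}d\omega\lesssim(h2^{-j})^{1/5}.$$
The chaining bound with $\beta=1/10$ yields $\sup_t|Y_t|\lesssim x$. Together with the support of $Z$, this gives
$$|Z_t-Z_u|\lesssim x\min(1,2^{-j}|t-u|)\le x\big(2^{-j}|t-u|\big)^\alpha.$$

In both cases, take $x$ to be a large multiple of $\sqrt q$. ∎

*The two hypotheses.* For a small constant $\eta>0$, put
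$$q=2\lceil\ell\rceil,\qquad\theta=\eta\min\{s,\ m^{-2\alpha}/q\}.$$
Cover $\{0\le k<T+2N2^j\}$ by $m'\lesssim m$ disjoint consecutive blocks $I_b$ of $2^j$ integers each. Let $\epsilon^0\sim N(0,\Sigma_0)$, and consider
$$X=\epsilon^0+\sqrt\theta\sum_{b=1}^{m'}V_{I_b}\zeta^b,$$
where the vectors $\zeta^b\in\mathbb R^{2^j}$ are independent of each other and of $\epsilon^0$.

Let $Q_1$ be the law of $X$ when the $\zeta^b$ are standard normal. It is the law of the model with $\mu=0$ and $S_j=S_j^0+\theta$, which belongs to $\mathcal F_T(\alpha,\gamma)$ for small $\eta$.

Let $Q_0$ be the law of $X$ when each $\zeta^b$ has the density $\varphi$ of Lemma A.3, with $E$ the event (A.4). In this case we regard the sum over blocks as a trend. Each time $t$ receives contributions from at most $2N+1$ blocks. So almost surely this trend satisfies
$$|\mu(t/T)-\mu(u/T)|\lesssim\sqrt{\theta q}\,m^\alpha|t/T-u/T|^\alpha\le\sqrt\eta\,|t/T-u/T|^\alpha.$$
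A Hölder function on the grid extends to $[0,1]$ with the same constant. For small $\eta$, therefore, $Q_0$ is a mixture of Gaussian members of $\mathcal F_T(\alpha,\gamma)$, all of which have $S_j=S_j^0$.

*The distance between them.* Change the laws of the $\zeta^b$ one block at a time. Adding an independent vector does not increase total variation distance. Hence $\mathrm{TV}(Q_0,Q_1)\le\sum_b\mathrm{TV}_b$, where $\mathrm{TV}_b$ is the distance between the two laws of $\epsilon^0+\sqrt\theta V_{I_b}\zeta^b$.

Fix $b$, and put $M=V_{I_b}^\top\Sigma_0^{-1}V_{I_b}$ and $\lambda=e\theta\|M\|_F$. Lemma A.2 gives $\|M\|_F\lesssim1/s$. Since $\min(1,1/x)\le3/(2+x)$ for $x>0$,
$$\lambda\le\frac{C\eta}{2+sm^{2\alpha}}.$$
We take $C\eta\le1$, so that $\lambda\le1/2$.

Let $\mathcal L_x$ be the likelihood ratio of $N(\sqrt\theta V_{I_b}x,\Sigma_0)$ with respect to $N(0,\Sigma_0)$. Under the latter law, $\mathbb E[\mathcal L_x\mathcal L_{x'}]=\exp(\theta x^\top Mx')$. Let $\zeta,\zeta'$ be independent standard normal vectors. By the Cauchy–Schwarz inequality,
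$$(2\,\mathrm{TV}_b)^2\le\mathbb E\Big[(\varphi(\zeta)-1)(\varphi(\zeta')-1)\exp(\theta\zeta^\top M\zeta')\Big].$$

Expand the exponential. The terms of order $k\le q$ vanish by Lemma A.3. For $k>q$, use $|\varphi-1|\le1$, the identity $\|\zeta^\top M\zeta'\|_2=\|M\|_F$, and (A.3). The $k$-th term is then at most
$$\frac{(k\theta\|M\|_F)^k}{k!}\le\lambda^k$$
in modulus. The same bound justifies the interchanges of sums and integrals. Thus
$$(2\,\mathrm{TV}_b)^2\le\sum_{k>q}\lambda^k\le\lambda^q.$$

By the definitions of $q$ and $\ell$,
$$\lambda^{q/2}\le C\eta\,(2+sm^{2\alpha})^{-\ell}\le C\eta/m.$$
Summing over the $O(m)$ blocks gives $\mathrm{TV}(Q_0,Q_1)\le1/2$ for small $\eta$.

*Conclusion.* For any estimator $\check S$, with norms taken in $L^2[0,1]$,
$$\mathbb E_{Q_0}\|\check S-S_j^0\|^2+\mathbb E_{Q_1}\|\check S-S_j^0-\theta\|^2\ge\tfrac12\theta^2\big(1-\mathrm{TV}(Q_0,Q_1)\big)\ge\tfrac14\theta^2.$$
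Each term on the left is at most the worst-case risk of $\check S$. Hence $\mathcal R_{j,T}\ge\theta^2/8$. Since $q\le4\ell$, the result follows. ∎

### A.7 Proof of Theorem 4.2

Here $s=1$. Theorem 3.3 gives the upper bound $T^{-2/3}+m^{-1}+m^{-4\alpha}$, and Theorem 4.1(i) matches its first two terms. If $\alpha\ge1/4$, then $m^{-4\alpha}\le m^{-1}$ and we are done. If $\alpha<1/4$, then Theorem 4.1(ii) applies for every $N$, with $\ell\le1+1/(2\alpha)$. It gives the remaining term $m^{-4\alpha}$. ∎

### A.8 Proof of Theorem 4.3

Put $\gamma'=\min(\gamma,1)$ and $\vartheta=T^{-2\alpha\gamma/(2\alpha+\gamma)}$. The choice of $J_0$ gives
$$2^{-\gamma J_0}\asymp(2^{J_0}/T)^{2\alpha}\asymp\vartheta.$$

For the upper bound, note that $\mathcal F_T(\alpha,\gamma)\subset\mathcal F_T(\alpha,\gamma')$ and $|\Psi_j|\le1$. By Minkowski's inequality and Theorem 3.3,
$$\Big\|\sup_\tau|\hat c(z,\tau)-c(z,\tau)|\Big\|_{L^2}\lesssim\sum_{j=1}^{J_0}\Big(2^{-5\gamma'j/6}T^{-1/3}+2^{(1/2-\gamma')j}T^{-1/2}+(2^j/T)^{2\alpha}\Big)+\sum_{j>J_0}2^{-\gamma j}.$$
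The first terms sum to $O(T^{-1/3})$. The third terms and the tail sum to $O(\vartheta)$. If $\gamma\ge1/2$, the middle terms sum to $O(T^{-1/2}\log T)$, which is $O(T^{-1/3})$. If $\gamma<1/2$, they sum to $O\big(2^{-\gamma J_0}(2^{J_0}/T)^{1/2}\big)$, which is $O(\vartheta)$. This proves the upper bound.

For the lower bounds, observe that in the families of Sections A.5 and A.6 the function $c(z,0)$ equals $S_j(z)$ plus a known constant. The bounds proved there for $S_j$ therefore hold for $c(\cdot,0)$ as well.

First use Section A.5 with $j=1$, with decay exponent zero, and with $2^{-\gamma}B$ in place of $B$. These models have power at scale one only, so they belong to $\mathcal F_T(\alpha,\gamma)$. They give the bound $T^{-2/3}$.

Finally, use Section A.6 with $j=\max(J_0,1)$. Then $s\asymp m^{-2\alpha}\asymp\vartheta$ and $\ell\lesssim\log T$, which gives the bound $\vartheta^2/\log^2T$. ∎
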